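\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\def\E{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\cI{\mathcal{I}}
\def\lmax{\bar{\lambda}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximability of the Robust Belief Roadmap:\\ Paths and Policies in Fixed State Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust belief roadmap seeks the path that minimizes the expected largest eigenvalue, or the expected trace, of a Kalman filter's covariance at the goal when sensors misdetect at random. This paper gives nearly matching upper and lower bounds on how well that cost can be optimized in polynomial time. We assume a fixed state dimension, independent misdetections, and a polynomially bounded horizon and covariance range. Paths may revisit nodes. The answer depends on a signal-to-noise ratio $s$, which compares the dead-reckoning variance of an intermittently measured quantity with the noise variance of its sensor.

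For every fixed $\eps>0$, a deterministic polynomial-time algorithm finds a path within a factor $(1+\eps)\max\{1,\eps s\}$ of the optimum. This is an approximation scheme when $s$ is bounded. Achieving the factor $s^{1-\eps}$ is NP-hard, already for a planar vehicle with rarely detected range beacons, and also for a five-dimensional linear model with detection probability $1/2$. If the vehicle may choose each edge after seeing its earlier detections, the problem has a fully polynomial-time approximation scheme for every $s$.
\end{abstract}

\section{Introduction}

A vehicle that navigates from beacons or landmarks can reduce its final uncertainty by choosing where to travel. When every planned measurement arrives, each route has one terminal covariance. When measurements can be lost, a route has a distribution over exponentially many covariances, and the planner has to compare these distributions. Bopardikar, Englot and Speranzon~\cite{bes} posed this as the \emph{Robust Belief Roadmap} (RBRM) problem. They search the roadmap with a scalar upper bound on the expected largest eigenvalue; see also~\cite{besv}. Their work leaves open how close an efficient planner can come to the true optimum.

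We answer this question for a fixed state dimension, independent misdetections, and a polynomially bounded horizon and covariance range, with revisits allowed. Let $s$ be the signal-to-noise ratio of the intermittent sensors relative to dead reckoning. For every fixed $\eps>0$, the ratio $(1+\eps)\max\{1,\eps s\}$ is achievable in polynomial time (Theorem~\ref{thm:path}). The ratio $s^{1-\eps}$ is NP-hard to achieve, even for a three-state planar vehicle whose range beacons have a small detection probability (Theorem~\ref{thm:hard}). The difficulty arises only when a path is fixed in advance and the sensors are unreliable. With reliable sensors, or with replanning, there is a fully polynomial-time approximation scheme (Theorem~\ref{thm:policy}).

The belief roadmap (BRM) of Prentice and Roy~\cite{pr} composes filter steps into transfer functions and keeps one covariance per node. Shan and Englot~\cite{se} show that several natural costs lack the optimal substructure that such a search needs. For reliable sensors, Vitus \emph{et al.}~\cite{vitus} and Atanasov \emph{et al.}~\cite{atanasov} bound the loss from pruning nearly dominated covariances, and Hibbard \emph{et al.}~\cite{hibbard} use point-based value iteration over covariances. Theorem~\ref{thm:policy} is a short variant of these arguments, included for contrast. Intermittent observations have also been studied in sensor scheduling~\cite{hmedi} and in recent belief-space planners~\cite{donley}. We know of no earlier approximation scheme or inapproximability result for the RBRM cost.

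Related lower bounds let the dimension grow. Ye \emph{et al.}~\cite{ye} rule out constant-factor approximation for Kalman filter sensor selection, and Bansal and Xu~\cite{bx} prove strong hardness for A- and E-optimal design under partition constraints. In fixed dimension, the latter problems have the approximation scheme of Brown, Laddha and Singh~\cite{bls}. Our lower bound needs only three state variables. That open-loop control can be harder than feedback control is classical for finite Markov decision processes~\cite{pt}. There the transition law can be designed freely, whereas here it has to come from a Riccati recursion.

On the estimation side, it is observed in~\cite{bes} that averaging the BRM transfer function does not give the expected covariance. We treat the averaged filter as the zeroth term of an expansion in the fluctuations of the detections. Finitely many moments of this expansion can be propagated exactly. For fixed dimension, $s$ and accuracy, a constant number of them determines the cost, however long the path is. Representing an averaged inverse by a spectral measure and its moments is an idea from the theory of random media~\cite{gp}. Combining moment matching with dynamic programming follows work on sums of independent indicators~\cite{dp}.

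Section~\ref{sec:problem} states the model and the two planning problems. Section~\ref{sec:bounds} develops the bounds on the expected cost, and Section~\ref{sec:planning} turns them into planners. Section~\ref{sec:hard} gives the hardness results, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

As in~\cite{bes}, the dynamics and sensors are linearized about the nominal trajectory. The state has dimension $n$. Each edge $e$ of a directed roadmap carries a transition matrix $F_e$, a process noise covariance $Q_e\succeq0$, a sensor information matrix $M_e=H_e'R_e^{-1}H_e$, and a detection probability $p_e\in(0,1]$. After subdividing edges, each edge is one filter step with one sensor. Simultaneous sensors become consecutive edges with $F=I$ and $Q=0$. An edge without sensing has $M=0$ and $p=1$.

A \emph{walk} is a sequence of at most $T$ consecutive edges from the start node, and a \emph{path} is a walk that ends at the goal. Index the data of a walk by the step $t$. From a given $P_0$, the covariance evolves as
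\begin{equation}\label{eq:kf}
P_t^-=F_tP_{t-1}F_t'+Q_t,\qquad P_t=\big((P_t^-)^{-1}+\gamma_tM_t\big)^{-1},
\end{equation}
where $\gamma_t\in\{0,1\}$ indicates a detection. A step is \emph{intermittent} if $p_t<1$, and \emph{reliable} otherwise. The \emph{dead-reckoning covariance} $\check P_t^-$ is the value of $P_t^-$ when every intermittent step misdetects. We write $\lmax$ for the largest eigenvalue. The following assumptions are in force throughout.

\begin{assumption}[Independence]\label{as:ind}
The $\gamma_t$ are independent Bernoulli variables with known means $p_t$.
\end{assumption}

\begin{assumption}[Polynomial range]\label{as:range}
An integer $N\ge2$, given in unary, bounds $T$, the numbers of nodes and edges, and every $\|M_e\|$. On every walk and for every possible detection pattern, the eigenvalues of all $P_t^-$ and $P_t$ lie in $[1/N,N]$. The data are rational numbers of at most $N$ bits.
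\end{assumption}

\begin{assumption}[Signal-to-noise ratio]\label{as:snr}
A number $s\ge0$ is given such that $\lmax(M_t\check P_t^-)\le s$ at every intermittent step of every walk.
\end{assumption}

The last assumption only names a parameter, since $s=N^2$ is always valid. For a scalar sensor it reads $H_t\check P_t^-H_t'/R_t\le s$.

Let $\cM$ be either $\lmax$ or the trace. The cost of a walk $\pi$ with terminal covariance $P$ is $J(\pi)=\E[\cM(P)]$.

\begin{problem}[Paths]\label{prob:path}
Find a path of minimum cost. Denote this cost by $J^*$.
\end{problem}

\begin{problem}[Policies]\label{prob:policy}
Find a rule that chooses each edge from the earlier detections, stops at the goal within $T$ steps, and minimizes $\E[\cM(P)]$.
\end{problem}

\begin{remark}
We assume no observability, stability or forgetting, and no lower bound on the detection probabilities. For the vehicle of Section~\ref{sec:hard}, Assumption~\ref{as:range} holds with polynomial $N$ whenever the edge lengths, the initial and noise covariances, and the inverses of these covariances are polynomially bounded. The search in~\cite{bes} forbids revisiting a node. We allow it, and the two conventions agree on acyclic roadmaps.
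\end{remark}

Below, $c$ denotes a constant that depends only on $n$ and may change between occurrences.

\section{Analytical Bounds on Performance}\label{sec:bounds}

Recursion~\eqref{eq:kf} makes sense for arbitrary nonnegative weights in place of the $\gamma_t$. Let $P_t(\theta)$ be its solution with the weights
\[
\gamma_t(\theta)=p_t+\theta(\gamma_t-p_t).
\]
Then $P_t(1)$ is the true covariance, while $\bar P_t:=P_t(0)$ is deterministic.

\subsection{Bound from the averaged filter}

The matrix $\bar P_t$ is the output of the averaged transfer function discussed in~\cite{bes}. Its error is controlled by $s$.

\begin{theorem}[Averaged filter]\label{thm:avg}
Under Assumptions~\ref{as:ind}--\ref{as:snr}, on every walk,
$\bar P_t\preceq\E[P_t]\preceq(1+s)\bar P_t$.
\end{theorem}

The lower bound is known from target tracking~\cite{hernandez}. The upper bound follows from the concavity argument of Sinopoli \emph{et al.}~\cite{sinopoli}. Appendix~\ref{app:avg} proves both.

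\subsection{Bounds of higher order}

Let $D=n(n+1)/2$. Let $b_1,\dots,b_D$ be the standard unit vectors $\mathbf e_i$ together with the vectors $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$. Then $y(P)=(b_a'Pb_a)_{a\le D}$ gives linear coordinates on symmetric matrices. Write $[\theta^j]$ for the Taylor coefficient at $\theta=0$. The \emph{descriptor of order $d\ge1$} of a walk with terminal covariance $P(\theta)$ is the array
\[
m_{\alpha,j}=[\theta^j]\,\E\big[y(P(\theta))^\alpha\big],\qquad \alpha\in\mathbb Z_{\ge0}^D,\quad|\alpha|\le d,\quad 0\le j\le d .
\]
It has at most $(d+1)^{D+1}$ entries, and these include $y(\bar P)$. We measure distances between descriptors in the maximum norm.

\begin{theorem}[Exact propagation]\label{thm:prop}
Under Assumptions~\ref{as:ind} and~\ref{as:range}:
\begin{enumerate}
\item The descriptor of a walk extended by one edge can be computed from the old descriptor and the edge data in $(2d)^c$ arithmetic operations.
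\item Every descriptor has norm at most $N^{cd}$.
\item Suppose two walks of equal length end at the same node and have descriptors within $\rho$. After any common extension within the horizon, their descriptors are within $N^{cd}\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:prop}. The work is linear in the number of sensors, since subsets of sensors are never enumerated. The next result shows that the order needed does not grow with the walk.

\begin{theorem}[Accuracy]\label{thm:acc}
Let Assumptions~\ref{as:ind}--\ref{as:snr} hold and let $\eps\in(0,1)$. From $n$, $s$, $\eps$ and $\cM$ alone, one can compute an order $d\le c((1+s)/\eps)^c$ and coefficients $\kappa_{\alpha,j}$ with $\sum|\kappa_{\alpha,j}|\le2^{cd}$ such that, on every walk,
\begin{equation}\label{eq:Jhat}
\hat J:=\sum_{\alpha,j}\kappa_{\alpha,j}\,(\tr\bar P)^{1-|\alpha|}\,m_{\alpha,j}
\qquad\text{satisfies}\qquad|\hat J-J|\le\eps J .
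\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:acc}. The Taylor series of $P(\theta)$ need not converge at $\theta=1$, so $\hat J$ is not a truncation of it. Its coefficients come from Chebyshev and Bernstein polynomials.

\section{Application to Path Planning}\label{sec:planning}

Algorithm~\ref{alg} searches the roadmap breadth first. It divides descriptor space into cubic cells of side $\rho$, and stores one walk for each length, end node and cell. It uses the order $d$ and the estimate $\hat J$ of Theorem~\ref{thm:acc} at accuracy $\eps/5$, and $\rho=\eps N^{-cd}$ for a sufficiently large $c$.

\begin{algorithm}
\caption{Descriptor search}\label{alg}
\begin{algorithmic}
\STATE $\mathcal W_0\leftarrow\{\text{empty walk}\}$
\FOR{$t=1,\dots,T$}
\STATE $\mathcal W_t\leftarrow\emptyset$
\FOR{each $\pi\in\mathcal W_{t-1}$ and each edge $e$ leaving the end of $\pi$}
\STATE compute the descriptor of $\pi e$
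\IF{no walk in $\mathcal W_t$ has the same end node and cell}
\STATE add $\pi e$ to $\mathcal W_t$
\ENDIF
\ENDFOR
\ENDFOR
\RETURN a stored walk that ends at the goal and has the least $\hat J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Planning paths]\label{thm:path}
Fix $n$, let Assumptions~\ref{as:ind}--\ref{as:snr} hold, and let $\eps\in(0,1)$.
\begin{enumerate}
\item Algorithm~\ref{alg} returns a path of cost at most $(1+\eps)J^*$ in time $N^{c((1+s)/\eps)^c}$.
\item Suppose $M_e$ is first divided by $\max\{1,\eps s\}$ on every intermittent edge. Then the algorithm runs in time $N^{c\,\eps^{-c}}$ for every $s$, and the cost of its path in the original model is at most
\[
(1+\eps)\max\{1,\eps s\}\,J^* .
\]
\end{enumerate}
\end{theorem}

On a long mission, the dead-reckoning covariance may be large even though the filter almost never reaches it. A bound that holds with high probability is then enough.

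\begin{corollary}\label{cor:tail}
Replace Assumption~\ref{as:snr} by the condition that $\Pr\{\lmax(M_tP_t^-)>s\}\le N^{-11}$ at every intermittent step of every walk. Then Theorem~\ref{thm:acc} and part~1 of Theorem~\ref{thm:path} hold with $s+1$ in place of $s$. In particular, for fixed $n$ and $\eps$, the time is quasi-polynomial if this $s$ is polylogarithmic in $N$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:path}. A vehicle that replans knows its current covariance, so it has no need to summarize a distribution.

\begin{theorem}[Planning policies]\label{thm:policy}
Fix $n$, let Assumptions~\ref{as:ind} and~\ref{as:range} hold, and let $\eps\in(0,1)$. A policy within a factor $1+\eps$ of the optimum of Problem~\ref{prob:policy}, and its cost to within the same factor, can be computed in time $(N/\eps)^c$.
\end{theorem}

The proof is in Appendix~\ref{app:policy}. When all sensors are reliable, a policy is a path, so the theorem covers the ordinary BRM. Applying it to the averaged filter and using Theorem~\ref{thm:avg} gives a simple planner for Problem~\ref{prob:path}. Its ratio is $(1+\eps)(1+s)$ for the trace, and at most $n$ times that for $\lmax$. The next section shows that the exponent of $s$ cannot be improved unless $\mathrm P=\mathrm{NP}$.

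\section{Computational Hardness}\label{sec:hard}

We use the linearized \emph{planar vehicle with range beacons}. Its error state consists of a position error $z\in\mathbb R^2$ and a heading error $\vartheta$. Consider an edge with displacement $(\Delta_1,\Delta_2)$ that ends at the point $x$ and ranges to a beacon at $b$. Its data are
\[
F=\begin{pmatrix}1&0&-\Delta_2\\0&1&\Delta_1\\0&0&1\end{pmatrix},\qquad
Q=\operatorname{diag}(q,q,q')\succ0,\qquad
H=\Big(\tfrac{(x-b)'}{\|x-b\|},\ 0\Big),\qquad R=1 .
\]
The process noise and the audible beacon may vary from edge to edge.

\begin{theorem}[Inapproximability]\label{thm:hard}
Fix $\eps\in(0,1)$ and either choice of $\cM$. Under Assumptions~\ref{as:ind}--\ref{as:snr}, it is NP-hard to approximate $J^*$, or to find a path that is optimal, within a factor $s^{1-\eps}$. This holds on acyclic roadmaps in each of the following cases:
\begin{enumerate}
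\item the planar vehicle with range beacons, where all measurements have the same inverse-polynomial detection probability;
\item linear models with $n=5$, where all measurements have detection probability $1/2$.
\end{enumerate}
In case~1 there are also instances with arbitrarily large $s$ on which the best policy costs at most $J^*/s^{1-\eps}$.
\end{theorem}

The proof, in Appendix~\ref{app:hard}, rests on a geometric fact. Suppose the position is poorly known and the vehicle takes one range at each of two nearby points. Two ranges to the \emph{same} distant beacon reveal the heading. Two ranges to \emph{different} beacons can be explained by a position error. A good path must therefore listen to the same beacons at both points, and this agreement condition can encode Label Cover.

Multiplying $P_0$ and every $Q$ and $R$ by a common factor changes neither $s$ nor any ratio of costs. The errors in the hard instances can thus be made as small as the linearization requires.

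\section{Conclusion and Future Directions}\label{sec:conclusion}

In fixed dimension and under Assumptions~\ref{as:ind}--\ref{as:snr}, the RBRM problem has an approximation scheme at bounded signal-to-noise ratio. For large $s$, any constant fraction of $s$ is an achievable ratio, while $s^{1-\eps}$ is NP-hard to achieve already with three states. Replanning removes this obstacle and can lower the cost by a factor $s^{1-\eps}$.

The exponent in Theorem~\ref{thm:path} is large, and we have not tested low-order descriptors numerically. We do not settle dimensions one and two for unbounded $s$, or the planar vehicle with detection probabilities bounded away from zero. It is also open whether a bound on $\lmax(M_t\E[P_t^-])$ alone is enough for an approximation scheme.

\begin{thebibliography}{99}
\bibitem{bes} S.~D. Bopardikar, B.~J. Englot and A.~Speranzon, ``Robust belief roadmap: Planning under intermittent sensing,'' arXiv:1304.7256, 2013.
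\bibitem{besv} S.~D. Bopardikar, B.~Englot, A.~Speranzon and J.~van den Berg, ``Robust belief space planning under intermittent sensing via a maximum eigenvalue-based bound,'' \emph{Int. J. Robotics Res.}, 2016.
\bibitem{pr} S.~Prentice and N.~Roy, ``The belief roadmap: Efficient planning in belief space by factoring the covariance,'' \emph{Int. J. Robotics Res.}, vol.~28, 2009.
\bibitem{se} T.~Shan and B.~Englot, ``Belief roadmap search: Advances in optimal and efficient planning under uncertainty,'' in \emph{Proc. IROS}, 2017.
\bibitem{vitus} M.~P. Vitus, W.~Zhang, A.~Abate, J.~Hu and C.~J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol.~48, 2012.
\bibitem{atanasov} N.~Atanasov, J.~Le Ny, K.~Daniilidis and G.~J. Pappas, ``Information acquisition with sensing robots: Algorithms and error bounds,'' arXiv:1309.5390, 2013.
\bibitem{hibbard} M.~Hibbard, K.~Tuggle and T.~Tanaka, ``Point-based value iteration and approximately optimal dynamic sensor selection for linear-Gaussian processes,'' arXiv:2012.12842, 2020.
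\bibitem{hmedi} H.~Hmedi, J.~Carroll and A.~Arapostathis, ``Optimal sensor scheduling under intermittent observations subject to network dynamics,'' arXiv:1912.07107, 2019.
\bibitem{donley} P.~M. Donley and J.~L. Moore, ``Belief-space planning with planner-conditioned estimator error under intermittent observations,'' arXiv:2610.09207, 2026.
\bibitem{ye} L.~Ye, N.~Woodford, S.~Roy and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection and attack for Kalman filtering,'' arXiv:2003.11951, 2020.
\bibitem{bx} N.~Bansal and Y.~Xu, ``Hardness of A/E-design under partition constraints,'' arXiv:2608.05468, 2026.
\bibitem{bls} A.~Brown, A.~Laddha and M.~Singh, ``Maximizing the minimum eigenvalue in constant dimension,'' arXiv:2401.14317, 2024.
\bibitem{pt} C.~H. Papadimitriou and J.~N. Tsitsiklis, ``The complexity of Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~12, 1987.
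\bibitem{gp} K.~Golden and G.~Papanicolaou, ``Bounds for effective parameters of heterogeneous media by analytic continuation,'' \emph{Comm. Math. Phys.}, vol.~90, 1983.
\bibitem{dp} C.~Daskalakis and C.~Papadimitriou, ``Sparse covers for sums of indicators,'' \emph{Probab. Theory Related Fields}, vol.~162, 2015.
\bibitem{hernandez} M.~Hernandez, B.~Ristic, A.~Farina and L.~Timmoneri, ``A comparison of two Cram\'er--Rao bounds for nonlinear filtering with $P_d<1$,'' \emph{IEEE Trans. Signal Process.}, vol.~52, 2004.
\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, 2004.
\bibitem{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
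\bibitem{raz} R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

We begin with two facts that are used in all the proofs.

\emph{Monotonicity and scaling.} Let $f(P,w)$ be one step of~\eqref{eq:kf} with weight $w\ge0$. It is increasing in $P$ and decreasing in $w$. For $\lambda\ge1$ we have $\lambda FPF'+Q\preceq\lambda(FPF'+Q)$, and so
\begin{equation}\label{eq:scale}
f(\lambda P,w)\preceq f(\lambda P,w/\lambda)\preceq\lambda f(P,w).
\end{equation}
Dividing any of the weights by $\lambda$ therefore increases the covariances by at most the factor $\lambda$. By monotonicity, the eigenvalue bounds of Assumption~\ref{as:range} also hold for arbitrary weights in $[0,1]$ at the intermittent steps.

\emph{Batch form.} Fix a walk of length $\ell$, and let $\cI$ be its set of intermittent steps. Write the error state at step $t$ as $G_t\omega$, where the standard Gaussian vector $\omega$ generates the initial error and the process noise. With weights $w_t$, the posterior information matrix of $\omega$ is $A=I+\sum_tw_tG_t'M_tG_t$, and the terminal covariance is $G_\ell A^{-1}G_\ell'$. Let $\bar A$ be the value of $A$ at $w_t=p_t$, and put
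\[
W=G_\ell\bar A^{-1/2},\qquad L_t=\bar A^{-1/2}G_t'M_tG_t\bar A^{-1/2},\qquad Z=\sum_{t\in\cI}(\gamma_t-p_t)L_t .
\]
Then
\begin{equation}\label{eq:batch}
P(\theta)=W(I+\theta Z)^{-1}W',\qquad\bar P=WW'.
\end{equation}
Let $A_0$ be the value of $A$ when only the reliable steps detect, and set $L_0=\bar A^{-1/2}A_0\bar A^{-1/2}\succ0$. We have
\begin{equation}\label{eq:X}
X:=I+Z=L_0+\sum_{t\in\cI}\gamma_tL_t,\qquad I=L_0+\sum_{t\in\cI}p_tL_t,\qquad L_t\preceq sL_0\preceq sI\quad(t\in\cI).
\end{equation}
To see the inequality, note that $G_tA_0^{-1}G_t'$ is the covariance at step $t$ given all the reliable measurements. It is at most $\check P_t^-$, so $\lmax(L_0^{-1}L_t)=\lmax(M_tG_tA_0^{-1}G_t')\le s$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:avg}]
The matrix inverse is convex and $\E[X]=I$, so~\eqref{eq:batch} gives the lower bound.

For the upper bound, put $S=\E[P_t^-]$. The map $P\mapsto(P^{-1}+M)^{-1}$ is concave, and $\gamma_t$ is independent of $P_t^-$. Hence
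\[
\E[P_t]\preceq(1-p_t)S+p_t(S^{-1}+M_t)^{-1}\preceq\Big(S^{-1}+\frac{p_t}{1+s}M_t\Big)^{-1}.
\]
The second inequality is immediate if $p_t=1$. Otherwise $S\preceq\check P_t^-$, so each eigenvalue $x$ of $S^{1/2}M_tS^{1/2}$ lies in $[0,s]$, and
\[
1-\frac{p_tx}{1+x}\le1-\frac{p_tx}{1+s}\le\Big(1+\frac{p_tx}{1+s}\Big)^{-1}.
\]
By induction, $\E[P_t]$ is at most the solution of~\eqref{eq:kf} with weights $p_t/(1+s)$. Now apply~\eqref{eq:scale}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

\begin{IEEEproof}
Fix a walk with terminal covariance $P(\theta)$, and fix an extension of it. Run the extension from a deterministic covariance $P$ with the weights $\gamma_t(\theta)$. For $|\alpha|\le d$, let $\Phi_\alpha(P,\theta)$ be the expectation of $y(\cdot)^\alpha$ at its end. Let $\Phi_\alpha^{\beta,i}(\bar P)$ be the Taylor coefficients of $\Phi_\alpha$ at $(\bar P,0)$, in the variables $y(P)$ and $\theta$.

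The detections on the extension are independent of $P(\theta)$, and $P(\theta)-\bar P=O(\theta)$. The extended walk therefore has descriptor
\begin{equation}\label{eq:transfer}
m^{\mathrm{new}}_{\alpha,j}=\sum_{|\beta|+i\le j}\Phi_\alpha^{\beta,i}(\bar P)\;[\theta^{j-i}]\,\E\Big[\big(y(P(\theta))-y(\bar P)\big)^\beta\Big].
\end{equation}
By the binomial theorem, the last factor is a polynomial of degree at most $d+1$ in the old descriptor, and its coefficients have absolute sum at most $2^d$. For a single edge, $\Phi_\alpha$ is an explicit rational function of $D+1$ variables, whose Taylor coefficients are obtained by truncated power series arithmetic. This proves part~1.

For a general extension, we claim that $\Phi_\alpha$ is holomorphic and bounded by $(2N)^d$ on the complex ball
\[
\|P-\bar P\|\le N^{-3}/6,\qquad|\theta|\le N^{-3}/6 .
\]
Write the batch form of the extension with initial covariance $\bar P$. Replacing $\bar P$ by $P$ changes the first block of the prior information from $I$ to $\bar P^{1/2}P^{-1}\bar P^{1/2}$. This change has norm at most $2N\|P-\bar P\|$, and conjugation by $\bar A^{-1/2}$ does not enlarge it, because $\bar A\succeq I$. Also $\|L_t\|\le\|M_t\|\,\|G_t\bar A^{-1}G_t'\|\le N^2$, so $\|Z\|\le N^3$. On the ball, the terminal covariance is thus $W(I+\Delta)^{-1}W'$ with $\|\Delta\|\le1/2$. Its norm is at most $2N$, which proves the claim.

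By Cauchy's estimates, all Taylor coefficients of order at most $d+1$, taken at any point of the ball of half the radius, are bounded by $N^{cd}$. Taking the initial walk to be empty gives part~2.

For part~3, the same functions $\Phi_\alpha$ serve both walks. If the second walk's $\bar P$ lies in the half ball around the first, their coefficients $\Phi_\alpha^{\beta,i}$ differ by at most $N^{cd}\rho$. The assertion then follows from~\eqref{eq:transfer} and part~2. Otherwise $\rho\ge N^{-c}$, and it follows from part~2 alone.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:acc}}\label{app:acc}

The first two lemmas control the small and the large eigenvalues of $X$, uniformly in its size.

\begin{lemma}\label{lem:low}
$\E[X^{-2}]\preceq(1+s)^4I$.
\end{lemma}

\begin{IEEEproof}
Fix $t\in\cI$. Let $X_0$ and $X_1=X_0+L_t$ be $X$ with $\gamma_t$ set to $0$ and to $1$, and let $V=L_t^{1/2}$. The resolvent identity gives
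\[
VX_0^{-1}=(I+VX_0^{-1}V)\,VX_1^{-1},
\]
and $\|VX_0^{-1}V\|\le s$ by~\eqref{eq:X}. So, for either value of $\gamma_t$,
\begin{equation}\label{eq:flip}
X^{-1}L_tX^{-1}\preceq(1+s)^2X_1^{-1}L_tX_1^{-1}.
\end{equation}
By independence, $p_t\E[X_1^{-1}L_tX_1^{-1}]=\E[\gamma_tX^{-1}L_tX^{-1}]$. Using the two identities in~\eqref{eq:X},
\[
\E[X^{-2}]=\E\Big[X^{-1}\Big(L_0+\sum_{t\in\cI}p_tL_t\Big)X^{-1}\Big]
\preceq(1+s)^2\,\E[X^{-1}XX^{-1}]=(1+s)^2\,\E[X^{-1}].
\]
For a unit vector $u$, the Cauchy--Schwarz inequality gives $u'\E[X^{-1}]u\le(u'\E[X^{-2}]u)^{1/2}$. The lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:high}
$\E[Z^{2k}]\preceq(1+2sk)^{2k}I$ for every integer $k\ge1$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal V$ be the space of vector-valued polynomials of degree at most $k$ in $(\gamma_t)_{t\in\cI}$, with squared norm $\E\|f\|^2$. Put $\partial_tf=f|_{\gamma_t=1}-f|_{\gamma_t=0}$. Expanding $f\in\mathcal V$ in the orthogonal products $\prod_t(\gamma_t-p_t)$ shows that
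\[
\sum_{t\in\cI}p_t(1-p_t)\,\E\|\partial_tf\|^2\le k\,\E\|f\|^2 .
\]
Since $f|_{\gamma_t=1}=f+(1-\gamma_t)\partial_tf$ and $L_t\preceq sI$,
\[
\E[\gamma_tf'L_tf]=p_t\E\big[(f'L_tf)|_{\gamma_t=1}\big]\le2p_t\E[f'L_tf]+2sp_t(1-p_t)\E\|\partial_tf\|^2 .
\]
Summing over $t$ and using~\eqref{eq:X} gives $0\le\E[f'Xf]\le(2+2sk)\E\|f\|^2$.

Consider multiplication by $Z=X-I$, followed by orthogonal projection onto $\mathcal V$. This is a self-adjoint operator on $\mathcal V$, and by the last bound its norm is at most $1+2sk$. For a constant vector $u$, all of $u,Zu,\dots,Z^ku$ lie in $\mathcal V$, so the projection does not alter them. Therefore $\E\|Z^ku\|^2\le(1+2sk)^{2k}\|u\|^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:cheb}
Let $r\ge1$ be an integer, let $\eta,\delta\in(0,1)$, and put
\[
k=\big\lceil8(1+s)\,r\,\eta^{-1}\log^2\!\big(4(2/\eta)^r/\delta\big)\big\rceil .
\]
There is an explicit polynomial $q$ of degree at most $rk$, whose coefficients have absolute sum at most $12^{rk}$, with the following property. If a random variable $\zeta\ge-1$ satisfies $\E[\zeta^{2j}]\le(1+2sj)^{2j}$ for all $j\ge1$, then
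\[
\E\big|q(\zeta)-(1+(1-\eta)\zeta)^{-r}\big|\le\delta .
\]
\end{lemma}

\begin{IEEEproof}
Put $w=1+(1-\eta)\zeta\ge\eta$ and $\Lambda=8(1+s)rk$. With $C_k$ the Chebyshev polynomial of the first kind, define
\[
\phi(w)=\frac{C_k(1-2(w-\eta)/\Lambda)}{C_k(1+2\eta/\Lambda)},\qquad q=\Big(\frac{1-\phi(w)}{w}\Big)^r .
\]
Since $\phi(0)=1$, this is a polynomial. The absolute coefficient sum is at most $3^k$ for $C_k$, hence at most $6^k$ for $\phi$, and at most $12^{rk}$ for $q$ as a polynomial in $\zeta$.

We use the standard bounds $|C_k(x)|\le1$ for $|x|\le1$, $|C_k(x)|\le|2x|^k$ for $|x|\ge1$, and $C_k(1+2a)\ge\frac12e^{k\sqrt a}$ for $a\in[0,1]$. They give $|\phi(w)|\le\mu\chi$, where
\[
\chi=\max\{1,4w/\Lambda\}^k,\qquad\mu=2e^{-k\sqrt{\eta/\Lambda}}\le\tfrac12\delta(\eta/2)^r\le1 .
\]
The moment assumption yields $(\E[w^{rk}])^{1/(rk)}\le2+2srk\le\Lambda/4$, so $\E[\chi^r]\le2$. Finally,
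\[
|q-w^{-r}|\le\eta^{-r}\big((1+\mu\chi)^r-1\big)\le\mu(2/\eta)^r\chi^r,
\]
and the expectation of the right side is at most $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:acc}]
Put $\nu=\tr\bar P$, $\eps_0=\eps/(3n)$, $\eta=\eps_0/(2(1+s)^4)$ and $\theta_0=1-\eta$. We make three approximations, each with error at most $\eps_0\nu$. This suffices, because $J\ge\tr\E[P(1)]/n\ge\nu/n$.

\emph{Step 1: move from $\theta=1$ to $\theta_0$.} For $x>0$,
\[
\Big|\frac1x-\frac1{\theta_0x+\eta}\Big|=\frac{\eta|1-x|}{x(\theta_0x+\eta)}\le\eta(1+x^{-2}),
\]
because $\theta_0x+\eta\ge\min\{1,x\}$. Since $I+\theta_0Z=\theta_0X+\eta I$, equation~\eqref{eq:batch} gives
\[
\pm\big(P(1)-P(\theta_0)\big)\preceq\eta W(I+X^{-2})W'.
\]
By Lemma~\ref{lem:low}, $|J-\E[\cM(P(\theta_0))]|\le2\eta(1+s)^4\nu=\eps_0\nu$.

\emph{Step 2: replace $\cM$ by a polynomial.} We have $P(\theta_0)\preceq\bar P/\eta$, so $y(P(\theta_0))/\nu$ lies in the cube $[0,1/\eta]^D$. Write $\cM(P)=\psi(y(P))$ for symmetric $P$. The function $\psi$ is positively homogeneous and $c$-Lipschitz. Its Bernstein polynomial on the cube, of degree $l=\lceil c/(\eta\eps_0)^2\rceil$ in each variable, is within $\eps_0$ of it. The monomial coefficients of this polynomial have absolute sum at most $B=c\,3^{lD}/\eta$.

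\emph{Step 3: recover each monomial from the descriptor.} Fix $\alpha$ with $1\le r=|\alpha|\le lD$. By~\eqref{eq:batch},
\[
\nu^{-r}y(P(\theta))^\alpha=\prod_{i=1}^ru_i'(I+\theta Z)^{-1}u_i ,
\]
where each $u_i$ is a deterministic vector of the form $W'b_a/\sqrt\nu$. Thus $0<\|u_i\|\le1$.

Given the detections, draw $z_1,\dots,z_r$ independently, with $z_i$ distributed according to the spectral measure of $Z$ at $u_i/\|u_i\|$. Independently, draw $(\xi_1,\dots,\xi_r)$ uniformly from the probability simplex, and set $\zeta=\sum_i\xi_iz_i$. For positive $x_i$, Feynman's parameter formula states that $\prod_ix_i^{-1}=\E_\xi[(\sum_i\xi_ix_i)^{-r}]$. With $a_\alpha=\prod_i\|u_i\|^2\le1$, it gives, for $\theta\in[0,1]$,
\[
\nu^{-r}\E\big[y(P(\theta))^\alpha\big]=a_\alpha\E\big[(1+\theta\zeta)^{-r}\big].
\]
The variable $\zeta$ is bounded, so comparing Taylor coefficients yields
\[
\nu^{-r}m_{\alpha,j}=a_\alpha\binom{-r}{j}\E[\zeta^j].
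\]
Moreover $\zeta>-1$, and convexity with Lemma~\ref{lem:high} gives $\E[\zeta^{2j}]\le(1+2sj)^{2j}$. Let $q=\sum_jq_j\zeta^j$ be the polynomial of Lemma~\ref{lem:cheb} for $\delta=\eps_0/B$. Then
\[
\Big|\nu^{-r}\E\big[y(P(\theta_0))^\alpha\big]-\sum_jq_j\binom{-r}{j}^{-1}\nu^{-r}m_{\alpha,j}\Big|\le\eps_0/B .
\]
Substituting these sums into the Bernstein polynomial and multiplying by $\nu$ gives an expression of the form~\eqref{eq:Jhat}, with a further error of at most $\eps_0\nu$.

Let $d$ be the largest of $lD$ and the degree bounds $rk$. The quantities $1/\eta$, $l$ and $\log(1/\delta)$ are all bounded by polynomials in $(1+s)/\eps$, so the same holds for $d$. Finally, $\sum|\kappa_{\alpha,j}|\le12^dB\le2^{cd}$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:path} and Corollary~\ref{cor:tail}}\label{app:path}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:path}]
Let $\pi^*=e_1\cdots e_\ell$ be an optimal path, and let $\pi_0$ be the empty walk. Given $\pi_{t-1}\in\mathcal W_{t-1}$, let $\pi_t\in\mathcal W_t$ have the same end node and cell as $\pi_{t-1}e_t$. By Theorem~\ref{thm:prop}, the paths $\pi_te_{t+1}\cdots e_\ell$ and $\pi_{t-1}e_t\cdots e_\ell$ have descriptors within $N^{cd}\rho$. Summing over $t$, the descriptors of $\pi_\ell$ and $\pi^*$ are within $N^{cd+1}\rho$.

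Descriptors are bounded by $N^{cd}$ and have $\tr\bar P\ge1/N$, so $\hat J$ is $N^{cd}$-Lipschitz on them. The choice of $\rho$ therefore gives $\hat J(\pi_\ell)\le\hat J(\pi^*)+\eps/(5N)$. Since $J^*\ge1/N$, the returned path $\pi$ satisfies
\[
J(\pi)\le\frac{\hat J(\pi_\ell)}{1-\eps/5}\le\frac{1+2\eps/5}{1-\eps/5}\,J^*\le(1+\eps)J^* .
\]

At most $(2N^{cd}/\rho+2)^{(d+1)^{D+1}}$ cells can be occupied, which gives the stated number of operations. The numbers involved have length polynomial in $N$ and $d$. Indeed, by~\eqref{eq:batch}, each descriptor entry is a polynomial of degree $O(d)$ in the $p_t$ and the entries of the $M_t$ and $G_t\bar A^{-1}G_{t'}'$. The latter matrices are posterior covariances, obtained by inverting one rational matrix of polynomial size. The $\kappa_{\alpha,j}$ are needed only to accuracy $\eps N^{-cd}$. This proves part~1.

For part~2, put $\lambda=\max\{1,\eps s\}$. The modified model has the same dead-reckoning covariances, so its signal-to-noise ratio is $s/\lambda\le1/\eps$. It satisfies the range bounds by monotonicity. By~\eqref{eq:scale}, its cost $J'$ satisfies $J\le J'\le\lambda J$ on every path. Apply part~1 to $J'$.
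\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:tail}]
Assumption~\ref{as:snr} enters these two results only through Lemmas~\ref{lem:low} and~\ref{lem:high}. The lower bound in Theorem~\ref{thm:avg} does not depend on $s$, so
\[
\|L_t\|\le\lmax(M_t\bar P_t^-)\le\E[\lmax(M_tP_t^-)]\le s+1 .
\]
Thus Lemma~\ref{lem:high} holds with $s+1$.

In Lemma~\ref{lem:low} we have $\|VX_0^{-1}V\|\le\lmax(M_tP_t^-)$, so~\eqref{eq:flip} fails with probability at most $N^{-11}$ for each $t$. Applying~\eqref{eq:X} with $N^2$ in place of $s$ gives $\|X^{-1}\|\le\|L_0^{-1}\|\le1+N^3$. The exceptional events therefore add at most $N\cdot N^{-11}\cdot N^2(1+N^3)^2\le1$ to the bound. For a unit vector $u$, the number $a=u'\E[X^{-2}]u$ then satisfies $a\le(1+s)^2\sqrt a+1$, and hence $a\le(2+s)^4$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

\begin{IEEEproof}
Put $\delta=\eps/(2N)$ and $\rho=\delta/(2nN)$. After each filter step, round the entries of the covariance down to multiples of $\rho$ and add $n\rho I$. This replaces any $P\succeq I/N$ by a matrix between $P$ and $(1+\delta)P$. By monotonicity and~\eqref{eq:scale}, the rounded covariance satisfies
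\[
P_t\preceq\hat P_t\preceq(1+\delta)^tP_t\preceq(1+\eps)P_t
\]
on every walk and for every detection pattern. So the rounded cost of each policy lies between its true cost and $1+\eps$ times that cost.

The triple consisting of $t$, the current node and $\hat P_t$ is the state of a finite-horizon Markov decision process with $(N/\eps)^c$ states. Give infinite cost to stopping away from the goal. Backward induction minimizes the rounded cost over all policies, which proves the theorem.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

A Label Cover instance consists of a bipartite graph, an alphabet $\Sigma$, and a map $\varphi_e:\Sigma\to\Sigma$ for each of its edges $e=(u,v)$. We call these edges \emph{constraints}. A labeling of the vertices satisfies $e$ if $\varphi_e$ sends the label of the left vertex $u$ to the label of the right vertex $v$.

\begin{lemma}[\cite{almss,raz}]\label{lem:lc}
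For every $\delta>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies at most a fraction $\delta$ of the constraints.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\eps$ is rational. Take $\delta=\eps/24$ and an instance with $k$ constraints and no isolated vertices. By taking disjoint copies, we may assume that $k$ is large. Set
\[
K=k|\Sigma|,\qquad p=\frac{\delta}{2k^2},\qquad g=\Big\lceil\frac{20}{\eps}\log_2k\Big\rceil,\qquad\sigma=2^g,
\]
\[
h=\Big\lceil\frac{2g}{kp^2}\Big\rceil,\qquad\tau=64K^2h\sigma,\qquad S=2h\tau .
\]
These numbers, and $1/p$, are bounded by polynomials in $k$. Moreover $2g\le hkp^2\le3g$ and $S=O(k^8g^2\sigma)$, with constants depending only on $\eps$.

\emph{Step 1: an idealized roadmap.} For now we allow edges of length zero, zero process noise and beacons at infinity. There is one beacon for each pair $(e,b)$ of a constraint and a label. Number the beacons $j=1,\dots,K$. An edge that listens to beacon $j$ measures $a_j'z$ with unit noise variance and detection probability $p$, where $a_j$ is the unit vector along $(j/K,1)'$.

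The roadmap has $h$ rounds. Round $r=0,\dots,h-1$ visits the site $(2r,0)$ and then the site $(2r+1,0)$.
\begin{itemize}
\item At the first site, for each left vertex $u$ in turn, the roadmap splits into $|\Sigma|$ branches that then rejoin. Branch $a$ listens to the beacons $(e,\varphi_e(a))$ for all constraints $e$ at $u$.
\item At the second site, the same happens for each right vertex $v$. Branch $b$ listens to the beacons $(e,b)$ for all constraints $e$ at $v$.
\end{itemize}
The initial covariance is $\operatorname{diag}(\tau,\tau,\sigma)$. The edge between consecutive rounds has $Q=\operatorname{diag}(\tau,\tau,0)$, and all other edges have $Q=0$. After the last round, an edge with displacement $(S,0)$ and no sensor leads to the goal.

A path chooses one labeling in each round. It listens to $k$ distinct beacons at each site. The beacons common to the two sites correspond exactly to the satisfied constraints.

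Before the final edge, the dead-reckoning position covariance is at most $(h\tau+4h^2\sigma)I\preceq SI$. So $S$ is a valid signal-to-noise ratio. The heading error $\vartheta$ is constant in time. Let $\Gamma\le\sigma$ be its final posterior variance. The final edge adds $S\vartheta\mathbf e_2$ to the position error, and therefore
\begin{equation}\label{eq:lever}
\tfrac12S^2\Gamma-S\le\lmax(P)\le\tr P\le4S+3S^2\Gamma .
\end{equation}

\emph{Step 2: satisfiable instances.} Say that a round has a \emph{match} if some beacon $j$ is detected at both sites. The difference of the two measurements is then $(a_j'\mathbf e_2)\vartheta$ plus noise of variance $2$. Since $(a_j'\mathbf e_2)^2\ge1/2$, a single match forces $\Gamma\le4$.

Use a satisfying labeling in every round. The probability of no match is $(1-p^2)^{kh}\le e^{-2g}\le1/\sigma$. Hence $\E[\Gamma]\le5$, and~\eqref{eq:lever} gives $J^*\le19S^2$.

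\emph{Step 3: instances of value at most $\delta$.} Fix any path. Call a round \emph{blind} if it has no match and at most two detections. A round fails to be blind with probability at most
\[
\delta kp^2+(2kp)^3/6\le2\delta kp^2 .
\]
The rounds are independent, and $1-x\ge4^{-x}$ on $[0,1/2]$. So all rounds are blind with probability at least $4^{-6\delta g}=\sigma^{-\eps/2}$.

On this event we construct an error trajectory with $\vartheta=1$ on which every detected measurement vanishes. Let $z_r$ be its position error at the first site of round $r$. A detection of beacon $j$ requires $(j/K,1)z_r=0$ at the first site, or $(j/K,1)z_r=-1$ at the second. A blind round imposes at most two such equations, with distinct $j$. They have a solution whose coordinates are at most $K$ and $K+1$ in absolute value, so $\|z_r\|\le3K$.

The process noise needed between rounds is $z_{r+1}-z_r-2\mathbf e_2$, which has norm at most $8K$. In the batch form, this trajectory is generated by a vector $\omega_0$ with
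\[
\|\omega_0\|^2\le\frac1\sigma+\frac{h(8K)^2}{\tau}=\frac2\sigma .
\]
The detected measurements vanish on it, so $\omega_0'A\omega_0=\|\omega_0\|^2$. Write $\vartheta=u'\omega$. The Cauchy--Schwarz inequality gives
\[
\Gamma=u'A^{-1}u\ge\frac{(u'\omega_0)^2}{\omega_0'A\omega_0}\ge\frac\sigma2 .
\]
By~\eqref{eq:lever}, every path costs at least $\frac14S^2\sigma^{1-\eps/2}-S$.

\emph{Step 4: removing the idealizations.} Move the nodes to distinct rational points within distance $\beta$ of their sites. Place beacon $j$ at $-(j/K,1)'/\beta$, and add $\beta I$ to every $Q$. Each $F$, $Q$ and $H$ changes by $O(\beta h)$.

A product of consecutive transition matrices has the same form as $F$, with the total displacement. So the joint prior covariance of all states and measurements is polynomially bounded, and it changes by at most $\beta\,\mathrm{poly}(k)$. Every filter covariance is a Schur complement $\Omega_{xx}-\Omega_{xy}\Omega_{yy}^{-1}\Omega_{yx}$ of a submatrix of this prior covariance, with $\Omega_{yy}\succeq I$. It therefore also changes by at most $\beta\,\mathrm{poly}(k)$, uniformly over walks and detection patterns.

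Choose an inverse-polynomial $\beta$ that makes this change at most $1/3$ in norm. Then every cost changes by at most $1$, and $s=S+1$ is valid. All covariances are polynomially bounded above, and they are at least $(1+1/\beta)^{-1}I$. So Assumption~\ref{as:range} holds with $N=\mathrm{poly}(k)$.

The two cases now have $J^*\le20S^2$ and $J^*\ge\frac15S^2\sigma^{1-\eps/2}$. Since $\sigma^{\eps/2}\ge k^{10}$ and $s=O(k^8g^2\sigma)$, the ratio $\sigma^{1-\eps/2}/100$ exceeds $2s^{1-\eps}$ for large $k$. By Lemma~\ref{lem:lc}, approximating $J^*$ within $s^{1-\eps}$ is NP-hard. The cost of a given path can be estimated within a factor $2$ by Theorem~\ref{thm:policy}, so finding a path with this ratio is NP-hard too. This proves case~1.

\emph{Step 5: a policy.} In each round, choose arbitrary labels at the first site. If some beacon is detected there, take the first such beacon $(e,b)$ and give the label $b$ to the right endpoint of $e$. The round then has a match with probability at least $(1-(1-p)^k)p\ge kp^2/2$. No match occurs in any round with probability at most $e^{-g}\le1/\sigma$.

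As in Steps~2 and~4, this policy costs at most $20S^2$, whether or not the instance is satisfiable. The instances of Step~3 therefore give the last assertion of the theorem.

\emph{Step 6: detection probability $1/2$.} Take instead $p=2^{-l}\in(\delta/(4k^2),\delta/(2k^2)]$, and define $h$, $\tau$ and $S$ as before. In the idealized roadmap, replace each listening edge by a chain of $l$ edges that measure
\[
a_j'z-\xi_1,\quad\xi_1-\xi_2,\quad\dots,\quad\xi_{l-2}-\xi_{l-1},\quad\xi_{l-1},
\]
each with unit noise variance and detection probability $1/2$. The $\xi_i$ are fresh Gaussian variables of variance $\tau'=2kl\tau$, which is at most $S$ for large $k$. They are written alternately into two extra state coordinates: $F$ erases the old value and $Q$ supplies the new one. Both coordinates start with variance $\tau'$.

Count the beacon as detected if all $l$ measurements arrive, which has probability $p$. Their sum then measures $a_j'z$ with noise variance $l$, so a match gives $\Gamma\le4l$.

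If some measurement in a chain is missing, extend the trajectory of Step~3 by setting $\xi_i=a_j'z$ before the first missing one and $\xi_i=0$ after it. All received measurements in that chain then vanish. There are $2kh$ chains and $|a_j'z|\le4K$, so $\|\omega_0\|^2$ grows by at most $2khl(4K)^2/\tau'\le1/\sigma$. Hence $\Gamma\ge\sigma/3$ when all rounds are blind.

The extra coordinates add at most $2S$ to the trace, and $2S$ is a valid signal-to-noise ratio. Add $\beta I$ to every $Q$ as in Step~4, noting that products of transition matrices remain polynomially bounded. The gap shrinks only by a factor $O(l)=O(\log k)$, so it still exceeds $2s^{1-\eps}$ for large $k$. This proves case~2.
\end{IEEEproof}

\end{document}
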